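\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}{Theorem}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\normal{{\sf N}}
\def\de{{\rm d}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cT{{\mathcal T}}
\def\<{\langle}
\def\>{\rangle}

\title{Learning Combinations of Sigmoids\\ Without Knowing the Covariate Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that learns the parameter vectors of a linear combination of sigmoids when the covariate distribution is unknown and nearly arbitrary. It can be any distribution on a ball of radius $O(\sqrt d)$ in $\R^d$, perturbed by Gaussian noise of inverse-polynomial size. It can also be any isotropic log-concave distribution, or any mixture in which one of these has inverse-polynomial weight. For each such distribution, the algorithm recovers every non-degenerate network whose parameter vectors avoid a set of directions of inverse-polynomial measure. In particular, it recovers random networks of any polynomial width. Earlier moment methods need the derivatives of the covariate density. We replace these by sample weights that are calibrated on simulated hidden units. We also prove that no statistical query algorithm can match this guarantee without excluding some directions, even for orthonormal parameter vectors and sub-Gaussian covariates.
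\end{abstract}

\section{Introduction}

Regression models with hidden units can be learned in polynomial time in a growing number of cases. Most of these guarantees require detailed knowledge of the covariates. Either they are Gaussian \citep{zhong,gelee,ddwz,zheng}, or the learner can evaluate the derivatives of their density \citep{janzamin,sedghi}. The reason is that the algorithms differentiate the regression function through integration by parts, which moves the derivatives onto the density. In high dimension a general density cannot be estimated from polynomially many samples. It is therefore unclear how much these results say about data whose distribution is not known in advance.

We study this question for a response $y\in\R$ and covariates $x\in\R^d$ that satisfy
\begin{align}
\E\{y\,|\,x\}\equiv r(x)=\sum_{\ell=1}^k f_\ell(\<w^\ell,x\>)\,,\qquad x\sim\mu\,.\label{eq:model}
\end{align}
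The goal is to estimate the unit vectors $w^1,\dots,w^k$ from independent examples. Three remarks describe the setting.
\begin{itemize}
\item The main example is the model of \citet{im}, in which $f_\ell(z)=u_\ell\tanh(\beta z)$. It is a neural network with one hidden layer. For positive $u_\ell$ with sum one, it is also a mixture of logistic classifiers. We allow $k$ to be much larger than $d$.
\item The law $\mu$ is unknown. We do not assume independent coordinates, symmetry, concentration of measure or a parametric form. The data may lie near a curved manifold, or in exponentially many clusters.
\item The law $\mu$ is fixed first, and the guarantee then holds for all but a small set of directions $w^\ell$. We show that this order matters.
\end{itemize}

The method rests on one observation. Call a set of tensor-valued sample weights $a_1,\dots,a_n$ \emph{aligned} if $n^{-1}\sum_i f(\<w,x^{(i)}\>)\,a_i$ is close to a multiple of $w^{\otimes m}$ for most directions $w$. Aligned weights turn the labels into a tensor of rank $k$ whose components are the parameter vectors. Derivatives of the density give aligned weights, but they are not the only ones. Moreover, alignment is a linear condition that the learner can test without labels, by evaluating simulated units on the observed covariates. We therefore use the density only to prove that aligned weights exist, and we find such weights by linear algebra.

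Our main contribution is a proof that this procedure works whenever $\mu$ has a smooth component of inverse-polynomial mass (Theorem~\ref{thm:main}). For sigmoids, this covers arbitrary data perturbed by Gaussian noise of size $\sigma$, at a cost polynomial in $1/\sigma$. It also covers every isotropic log-concave law, where the result extends to ReLU networks and to mixtures of linear classifiers (Theorem~\ref{thm:sigmoid}). The cost is polynomial in the dimension, the width, the condition number and the inverse accuracy. For linearly independent parameter vectors, its exponent is an absolute constant. In the other direction, when $\mu$ may be adapted to the parameter vectors, statistical query algorithms cannot achieve any fixed exponent (Theorem~\ref{thm:lower}).

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:method} presents the assumptions and the algorithm. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:proof} proves the main theorem from four lemmas. The appendices contain all remaining proofs.

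\section{Related Work}\label{sec:related}

\citet{im} estimate gradients of $r$ and cluster them. They assume either a value oracle or standard Gaussian covariates. In the second case their sample size is exponential in $d$, or exponential in $k$ after the dimensionality reduction of \citet{sun}. Both access models are now much better understood. With queries, sums of ridge functions with separated directions can be learned in polynomial time \citep{liu}. With Gaussian covariates, the same holds for non-degenerate networks \citep{zhong,gelee}, and positive combinations of ReLUs can be learned to small prediction error without any non-degeneracy \citep{ddwz,zheng}.

The closest work is that of \citet{janzamin} and \citet{sedghi}. They correlate the labels with the score function $\nabla^m\mu/\mu$ and decompose the resulting tensor. Their method applies to general smooth densities, but the score function must be supplied to it. We use their identity in our analysis, and our last step is also a tensor decomposition. \citet{gao} estimate the score function nonparametrically. For fixed smoothness, their rate requires a sample size exponential in $d$. \citet{gesym} handle unknown symmetric distributions, for ReLU networks with at least as many outputs as hidden units. \citet{dkm} learn multi-index classifiers under unknown log-concave laws and adversarial label noise. Their algorithm for general multi-index models is efficient when the number of indices is constant. Kernel methods learn sums of sigmoids under any distribution on the unit ball \citep{goel}, but their bounds are not polynomial at the radius $\sqrt d$ of standardized data.

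For random networks, \citet{dsvlearn} give a learner that works under every distribution on the sphere of radius $\sqrt d$, and at any constant depth. For certain sigmoids it reaches prediction error $\delta$ in time quasi-polynomial in the network size and $1/\delta$. It does not recover the parameters. We obtain polynomial time and parameter recovery for one hidden layer, at the price of a small perturbation of the inputs. On the negative side, \citet{dv} show that most ReLU networks are hard to learn if the learner must succeed for every input distribution, and \citet{dsvhard} show that worst-case ReLU networks remain hard when both inputs and weights are slightly perturbed. These two results rest on complexity assumptions. To our knowledge, no earlier algorithm recovers a growing number of sigmoid units in polynomial time under an arbitrary unknown smoothed or log-concave distribution.

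Choosing sample weights to satisfy an identity, instead of estimating the density that would give such weights, is an established idea. It appears in Bayesian quadrature \citep{ohagan}, black-box importance sampling \citep{liulee} and minimax linear estimation \citep{hw}, and it is related to score matching \citep{hyvarinen}. Those methods aim at a prescribed functional. We prescribe only the alignment condition, so the learner does not need to identify the smooth component of $\mu$. Our lower bound uses the hidden-subspace method of \citet{feldman} and \citet{dks}. One of our two constructions starts from a planar network of the kind used by \citet{dkkz}.

\section{Modelling Assumptions and Learning Algorithm}\label{sec:method}

\subsection{Modelling Assumptions}\label{sec:assumptions}

Fix an integer $s\ge1$ and put $m=2s+1$. The choice $s=1$ covers linearly independent parameter vectors, and larger $s$ covers wider networks. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $s$ and may change from line to line. Vectors and tensors carry the Euclidean norm, and linear maps carry the operator norm. A single parameter $L\ge\max(2,d,k)$ bounds the size of the problem. We observe $n$ independent pairs $(x^{(i)},y^{(i)})$ from \eqref{eq:model}, with ${\rm Var}(y\,|\,x)\le L^2$, and we make three assumptions.

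\begin{itemize}
\item[(A1)] \textbf{Smooth component.} There is a probability density $\nu\in C^m(\R^d)$, supported in $\{\|x\|\le L\}$, such that
\[
|\partial^\gamma\nu(x)|\,\de x\le L\,\mu(\de x)\qquad\text{for all multi-indices }|\gamma|\le m\,.
\]
We call $\nu$ a \emph{core} of $\mu$, and we write $\nu_w$ for the density of $\<w,x\>$ under $\nu$.

\item[(A2)] \textbf{Active units.} Each activation has the form
\begin{align}
f(z)=g(z)+j_0\,\ind\{z>0\},\qquad g\text{ is $L$-Lipschitz},\quad |g(0)|,|j_0|\le L\,.\label{eq:class}
\end{align}
Each unit satisfies ${\sf act}(f_\ell,w^\ell)\ge1/L$, where
\[
{\sf act}(f,w)\equiv\max_{0\le j<m}\Big|\int f(z)\,\frac{\de^m}{\de z^m}\big(z^j\nu_w(z)\big)\,\de z\Big|\,.
\]

\item[(A3)] \textbf{Non-degeneracy.} The matrix $W_s=[(w^1)^{\otimes s}|\cdots|(w^k)^{\otimes s}]$ has $k$-th singular value $\sigma_k(W_s)\ge1/L$.
\end{itemize}

Assumption (A1) constrains only a $1/L$ fraction of $\mu$. The rest is arbitrary and need not have a density. For smooth $f$, the integral in (A2) equals $\E_\nu\{z^jf^{(m)}(z)\}$ up to sign, where $z=\<w,x\>$. So (A2) excludes units that are saturated or linear on the core. We verify (A1) and (A2) for sigmoids in Theorem~\ref{thm:sigmoid}. For $s=1$, assumption (A3) is the rank condition of \citet{im}.

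The learner knows $s$, $k$ and $L$. It does not know $\mu$, $\nu$ or the functions $f_\ell$. It can also draw from a \emph{reference law} $\pi$ on the unit sphere, which determines the meaning of `most directions'. The default choice is the uniform law. Running times count operations on real numbers, including eigendecompositions.

\subsection{Intuition Behind the Approach}

Let $S=\nabla^m\nu/\mu$. For any ridge function, integration by parts gives
\begin{align}
\E_\mu\big\{f(\<w,x\>)\,S(x)\big\}=c(f,w)\,w^{\otimes m}\label{eq:stein}
\end{align}
with a scalar $c(f,w)$. The exponential kernel estimator of \citet{im} is the case $m=1$, with $\mu$ a standard Gaussian and $\nu$ a translate of it. By \eqref{eq:stein}, the weights $a_i=S(x^{(i)})$ are aligned up to a sampling error of order $n^{-1/2}$.

We cannot compute these weights, but we can compute a subspace of weights that are aligned on simulated units. The ideal weights lie close to this subspace. Alignment on sufficiently many simulated units implies alignment on most others, and hence on the true units unless they are exceptional.

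One difficulty remains. Weights that map every unit to nearly zero are also aligned, and they carry no information. We therefore keep only the part of the subspace on which the simulated units give a large response. This part has small dimension, so the errors do not accumulate across it. It also reproduces the response of the ideal weights on most units, so no active unit is lost. We never need the computed weights to be close to $S$.

\subsection{Derivative Estimation}

Let $D=d^m$. Let $\cH$ be the space of weight vectors $a=(a_1,\dots,a_n)$ with $a_i\in(\R^d)^{\otimes m}$, under the inner product $\<a,b\>=n^{-1}\sum_i\<a_i,b_i\>$. For a function $f$ and a unit vector $w$, define a linear map on $\cH$ by
\[
\cT_{f,w}\,a=\frac1n\sum_{i:\,\|x^{(i)}\|\le L}f(\<w,x^{(i)}\>)\,a_i\,.
\]
By the Cauchy--Schwarz inequality, $\|\cT_{f,w}\|\le\sup_{[-L,L]}|f|$. Let $\Pi_w$ be the orthogonal projector onto the tensors orthogonal to $w^{\otimes m}$.

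A \emph{probe} is a simulated unit with direction $v\sim\pi$ and activation $h_t(z)=\ind\{z>t\}$. The threshold $t$ is independent of $v$. It equals $0$ with probability $1/2$ and is otherwise uniform on $[-2L,2L]$. We draw $n$ probes $(v_j,t_j)$, independently of each other and of the data. With $\cT_j=\cT_{h_{t_j},v_j}$, we form
\begin{align}
\widehat Q=\frac1n\sum_{j=1}^n\cT_j^*\,\Pi_{v_j}\cT_j\,,\qquad
\widehat\Sigma=\frac1n\sum_{j=1}^n\cT_j^*\,\cT_j\,.\label{eq:forms}
\end{align}
The first operator measures misalignment, and the second measures the size of the response.

\subsection{Calibration Algorithm}

Algorithm~\ref{alg} gives the full procedure. The labels are used only in its fifth step.

\begin{algorithm}[h]
\caption{\textsc{CalibratedEstimation}}\label{alg}
\begin{algorithmic}[1]
\STATE draw $n$ probes and compute $\widehat Q$, $\widehat\Sigma$ from Eq.~\eqref{eq:forms}
\STATE $P_1\leftarrow$ projector onto the eigenvectors of $\widehat Q$ with eigenvalue at most $n^{-1/2}$
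\STATE $P\leftarrow$ projector onto the eigenvectors of $P_1\widehat\Sigma P_1$ with eigenvalue above $n^{-1/4}$
\STATE draw a standard Gaussian vector $a$ in the subspace ${\rm range}(P)$ of $\cH$
\STATE $\widehat T\leftarrow n^{-1}\sum_{i:\,\|x^{(i)}\|\le L}y^{(i)}a_i$
\STATE \textbf{return} the vectors $\hat w^1,\dots,\hat w^k$ obtained by decomposing $\widehat T$ as in Lemma~\ref{lem:tensor}
\end{algorithmic}
\end{algorithm}

We say that the algorithm \emph{$\delta$-recovers} the network if, after relabeling, $\min_\pm\|\hat w^\ell\pm w^\ell\|\le\delta$ for all $\ell$. The sign is not identifiable, since it can be absorbed into $f_\ell$. Once the directions are known, fitting the activations is a linear regression on one-dimensional features.

\section{Main Results}\label{sec:results}

\subsection{General Units under Unknown Covariates}

\begin{theorem}\label{thm:main}
There is a constant $C=C(s)$ with the following property. Let $\mu$ have a core $\nu$ as in (A1), let $\pi$ be any law on the unit sphere, let $\delta\in(0,1/2]$, and let $n\ge(L/\delta)^C$. Then there is a set of directions $\cB$, which does not depend on the network, with
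\[
\pi(\cB)\le n^{-1/8}\,,
\]
such that Algorithm~\ref{alg} $\delta$-recovers, with probability at least $1-\delta$, every network that satisfies (A2) and (A3) and has no parameter vector in $\cB$. The running time is polynomial in $n$.
\end{theorem}

The exceptional set is a set of single directions. Hence no independence between the parameter vectors is needed. If each $w^\ell$ has marginal law $\pi$, then all of them avoid $\cB$ with probability at least $1-kn^{-1/8}$. For example, one can take any fixed network and apply one uniformly random rotation to it. The activations and their coefficients may even be chosen after the directions.

The reference law may depend on $\mu$. For instance, it may be the law of the normalized difference of two independent covariates, which the learner can sample from additional data.

\subsection{Sigmoids under Smoothed and Log-Concave Covariates}

For sigmoids, assumptions (A1) and (A2) follow from standard hypotheses. Below, $\mu\ge\alpha\mu_0$ means that $\mu$ is a mixture in which $\mu_0$ has weight at least $\alpha$.

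\begin{theorem}\label{thm:sigmoid}
Let $f_\ell(z)=u_\ell\tanh(\beta z)$ with $\beta\ge1$ and $u_0\le|u_\ell|\le1$. Assume that $\sigma_k(W_s)\ge\kappa$, that ${\rm Var}(y\,|\,x)\le M^2$ with $M\ge1$, and that $\mu\ge\alpha\mu_0$. Let $\pi$ be uniform, let $\delta\in(0,1/2]$, and put $\Lambda=dkM/(\alpha\kappa u_0\delta)$. In each case below, there is a set $\cB$ with $\pi(\cB)\le\delta/k$ such that Algorithm~\ref{alg}, run with a suitable $L$, $\delta$-recovers with probability at least $1-\delta$ every such network that has no parameter vector in $\cB$.
\begin{itemize}
\item[(a)] The law $\mu_0$ is that of $x_0+\sigma g$, where $x_0$ has an arbitrary distribution on $\{\|x\|\le R\sqrt d\}$, the vector $g\sim\normal(0,I_d)$ is independent of $x_0$, and $0<\sigma\le1\le R$. The sample size and the running time are
\[
\big(\Lambda\,e^{\beta^2R^2}/\sigma\big)^{C}\,.
\]
The units may also have unknown biases: $f_\ell(z)=u_\ell\tanh(\beta(z-b_\ell))$ with $|b_\ell|\le R$.
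\item[(b)] The law $\mu_0$ is isotropic and log-concave. The sample size and the running time are $(\Lambda\beta)^C$. The same conclusion holds with cost $\Lambda^C$ for $f_\ell(z)=u_\ell\,{\rm sign}(z)$, where ${\rm sign}(0)=-1$, and for $f_\ell(z)=u_\ell\max(z,0)$.
\end{itemize}
\end{theorem}

In part (a) the label is generated from the perturbed covariate, as is usual in smoothed analysis. The standard scaling is $\beta R=O(1)$, under which the input of a typical unit is of order one. A superpolynomial dependence on $\beta R$ cannot be avoided under label noise: if $x_0$ is a single point far from the origin, most units are saturated on the data.

\begin{corollary}[Random networks]\label{cor:random}
Fix $\beta,R\ge1$ and $c_0\ge0$. Let $\mu$ be as in either part of Theorem~\ref{thm:sigmoid}, and let $k\le d^{c_0}$ parameter vectors be drawn independently and uniformly. Then Algorithm~\ref{alg} $\delta$-recovers the network with probability at least $1-2\delta-k^2e^{-\sqrt d/2}$, in time polynomial in $d$, $M$, $1/\alpha$, $1/u_0$, $1/\delta$ and, in part (a), $1/\sigma$.
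\end{corollary}

The exponents in these results are large, and we have not optimized them. We do not know whether a polynomial bound for the prediction problem holds with $\sigma=0$.

\subsection{Hardness in the Exceptional Directions}

A statistical query algorithm with tolerance $\tau$ submits functions $\phi(x,y)\in[-1,1]$ and receives $\E\phi$ up to an adversarial error $\tau$. This tolerance corresponds to about $\tau^{-2}$ samples.

\begin{theorem}\label{thm:lower}
For every integer $p\ge2$, and for each of the two properties below, there are integers $k,d_*$, unit vectors $w_*^1,\dots,w_*^k\in\R^{d_*}$ and an isotropic law $\mu_*$ on $\R^{d_*}$ that have this property:
\begin{itemize}
\item[(a)] the vectors are orthonormal, $\mu_*$ is sub-Gaussian with an absolute constant, and $\mu_*\ge2^{-k}\,\normal(0,I)$;
\item[(b)] the vectors are linearly independent, and $\mu_*$ has density $e^{-V}$ with $I/2\preceq\nabla^2V\preceq2I$.
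\end{itemize}
They can be chosen so that the following holds for all large $d$. Extend the covariates to $\R^d$ by independent standard Gaussian coordinates, and apply the same unknown rotation to the covariates and to the vectors. Let $y\in\{\pm1\}$ have conditional mean $k^{-1}\sum_\ell\tanh\<w^\ell,x\>$. Suppose that, for every rotation, a statistical query algorithm with tolerance $d^{-p/8}$ outputs with probability at least $1/2$ a unit vector within distance one of some $\pm w^\ell$. Then it makes at least $e^{c_p\sqrt d}$ queries, where $c_p>0$ depends only on $p$.
\end{theorem}

These instances satisfy the hypotheses of Theorem~\ref{thm:sigmoid}(b) with $s=1$, and with $k,\alpha,\kappa,u_0,\beta$ independent of $d$. If the network is rotated independently of the covariates, it can therefore be learned in time $O_p(d^{C})$ with an absolute exponent. If the two are rotated together, no fixed exponent suffices for statistical query algorithms. In particular, for such algorithms, a bound that is linear in $d$ for fixed $k$, as in \citet{im}, does not extend from Gaussian to sub-Gaussian or strongly log-concave covariates. As usual, this is evidence of hardness for general algorithms and not a proof of it.

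\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The four lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Ideal Weights}

Throughout, $q$ ranges over the monomials in $x$ of degree less than $m$. There are at most $L^C$ of them. For a unit vector $w$ and a locally bounded measurable function $f$, put
\[
c_q(f,w)=\int f(\<w,x\>)\,\partial_w^m(q\nu)(x)\,\de x\,.
\]

\begin{lemma}[Ideal Weights]\label{lem:ideal}
There are functions $S_q:\R^d\to(\R^d)^{\otimes m}$, which vanish for $\|x\|>L$ and are bounded in norm by $B=L^C$, such that for all $f$ and $w$
\[
\E_\mu\big\{f(\<w,x\>)\,S_q(x)\big\}=c_q(f,w)\,w^{\otimes m}\,.
\]
If ${\sf act}(f,w)\ge1/L$, then $|c_q(f,w)|\ge L^{-m}$ for some $q$.
\end{lemma}

We write $a^q=(S_q(x^{(1)}),\dots,S_q(x^{(n)}))\in\cH$, so that $\|a^q\|\le B$. These vectors appear only in the analysis.

\subsection{Concentration Results}

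Let $P$ and $a$ be as in Algorithm~\ref{alg}. We measure the failure of calibration on a unit by
\[
\cE(f,w)=\big\|\Pi_w\cT_{f,w}\,a\big\|^2+\sum_q\big\|\cT_{f,w}Pa^q-c_q(f,w)\,w^{\otimes m}\big\|^2\,.
\]
The first term is the misalignment of the computed weights. The second measures how well ${\rm range}(P)$ reproduces the response of the ideal weights.

\begin{lemma}[Calibration]\label{lem:calibration}
We have ${\rm rank}(P)\le Dn^{1/4}$. If $(v,t)$ is a new probe, independent of everything else, then $\E\,\cE(h_t,v)\le L^Cn^{-1/4}$.
\end{lemma}

Every admissible activation is a combination of thresholds, so the bound passes from probes to units.

\begin{lemma}[Exceptional Set]\label{lem:exceptional}
There is a set $\cB$, determined by $\mu,\nu,\pi,n,L$ and $s$, with $\pi(\cB)\le n^{-1/8}$, such that $\E\,\cE(f,w)\le L^Cn^{-1/8}$ for every $w\notin\cB$ and every $f$ of the form \eqref{eq:class}.
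\end{lemma}

\subsection{Recovering the Parameter Vectors}

The last lemma is the robust form of Jennrich's algorithm, due to \citet{gvx} and \citet{bcmv}. We include a proof of the version that we use.

\begin{lemma}[Tensor Decomposition]\label{lem:tensor}
Let $T=\sum_{\ell\le k}\lambda_\ell(w^\ell)^{\otimes m}$, and let $A$ be an upper bound on $d$, $k$, $1/\sigma_k(W_s)$ and all $|\lambda_\ell|^{\pm1}$. Let $\delta\le1/2$. Given $k$ and a tensor $\widehat T$ with $\|\widehat T-T\|\le(\delta/A)^C$, a randomized polynomial-time algorithm finds every $w^\ell$, up to sign and to error $\delta$, with probability at least $1-\delta$.
\end{lemma}

Now fix a network as in the theorem. Write $\cT^\ell=\cT_{f_\ell,w^\ell}$ and $\varepsilon_i=y^{(i)}-r(x^{(i)})$. Then
\[
\widehat T=\sum_{\ell=1}^k\cT^\ell a+Z\,,\qquad Z=\frac1n\sum_{i:\,\|x^{(i)}\|\le L}\varepsilon_ia_i\,.
\]
The weights do not depend on the labels. Given the covariates and the weights, the $\varepsilon_i$ are therefore independent and centered. Hence
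\[
\E\|Z\|^2\le\frac{L^2}{n}\,\E\|a\|^2=\frac{L^2}{n}\,\E\,{\rm rank}(P)\le L^2Dn^{-3/4}\,.
\]
By Lemma~\ref{lem:exceptional} and Markov's inequality, with probability at least $1-\delta/3$,
\begin{align}
\|Z\|^2+\sum_{\ell=1}^k\cE(f_\ell,w^\ell)\le\eta^2,\qquad\eta\equiv L^C\delta^{-1/2}n^{-1/16}\,.\label{eq:event}
\end{align}
Put $\lambda_\ell=\<\cT^\ell a,(w^\ell)^{\otimes m}\>$. On the event \eqref{eq:event},
\begin{align}
\Big\|\widehat T-\sum_{\ell=1}^k\lambda_\ell\,(w^\ell)^{\otimes m}\Big\|\le(k+1)\eta\,.\label{eq:close}
\end{align}

It remains to bound the coefficients. Given the covariates and the probes, $\lambda_\ell$ is a centered Gaussian with standard deviation
\[
\varsigma_\ell=\big\|P(\cT^\ell)^*(w^\ell)^{\otimes m}\big\|\le\|\cT^\ell\|\le2L^2\,.
\]
A standard Gaussian $g$ satisfies $\prob(|g|<t)\le t$ and $\prob(|g|>1/t)\le t$. So, with probability at least $1-\delta/3$, we have $\varsigma_\ell\delta/(6k)\le|\lambda_\ell|\le6k\varsigma_\ell/\delta$ for all $\ell$. For each $\ell$, choose $q$ with $|c_q(f_\ell,w^\ell)|\ge L^{-m}$, as in Lemma~\ref{lem:ideal}. On the event \eqref{eq:event}, the Cauchy--Schwarz inequality gives
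\[
B\,\varsigma_\ell\ge\big|\<\cT^\ell Pa^q,(w^\ell)^{\otimes m}\>\big|\ge L^{-m}-\eta\ge L^{-m}/2\,,
\]
where the last step holds for $n\ge(L/\delta)^C$. Thus all $|\lambda_\ell|^{\pm1}$ are bounded by a polynomial in $L/\delta$ that does not depend on $n$.

We now take the exponent in $n\ge(L/\delta)^C$ large enough that \eqref{eq:close} meets the requirement of Lemma~\ref{lem:tensor}, applied with $\delta/3$. The three failure probabilities add up to at most $\delta$. Finally, the algorithm works with matrices of order at most $nD\le n^2$, so its running time is polynomial in $n$.\qed

\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:ideal}}

On the support of $\nu$, the monomial $q$ and its derivatives are bounded by $CL^{m-1}$. By (A1) and the Leibniz rule, each entry of the measure $\nabla^m(q\nu)\,\de x$ is bounded in absolute value by $CL^m\mu$. Let $S_q$ be the density of this measure with respect to $\mu$. It can be taken to vanish for $\|x\|>L$, and $\|S_q\|\le C\sqrt D\,L^m\le L^C$.

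The expectation in the lemma equals the symmetric tensor $\int f(\<w,x\>)\nabla^m(q\nu)\,\de x$. Contract one of its indices with a vector $e\perp w$. The result is
\[
\int f(\<w,x\>)\,\partial_e\nabla^{m-1}(q\nu)\,\de x=0\,,
\]
because $f(\<w,x\>)$ is constant on lines parallel to $e$ and $\nu$ has compact support. Hence the tensor is a multiple of $w^{\otimes m}$. Pairing it with $w^{\otimes m}$ shows that the multiple is $c_q(f,w)$.

The integral in the definition of ${\sf act}(f,w)$ equals $\int f(\<w,x\>)\,\partial_w^m(\<w,x\>^j\nu)\,\de x$. The polynomial $\<w,x\>^j$ is a sum of $d^j\le L^{m-1}$ monomials, counted with repetition, with coefficients in $[-1,1]$. This proves the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:calibration}}

Each $\cT_j$ has norm at most one and rank at most $D$. So each summand in \eqref{eq:forms} has at most $D$ nonzero eigenvalues, all in $[0,1]$. In particular ${\rm tr}(P_1\widehat\Sigma P_1)\le D$, which gives the bound on ${\rm rank}(P)$. Note also that ${\rm range}(P)\subseteq{\rm range}(P_1)$.

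Let $Q$ and $\Sigma$ be the expectations of $\widehat Q$ and $\widehat\Sigma$ given the covariates. For $b\in\cH$,
\[
\<b,Qb\>=\E_{v,t}\|\Pi_v\cT_{h_t,v}b\|^2,\qquad\<b,\Sigma b\>=\E_{v,t}\|\cT_{h_t,v}b\|^2\le\|b\|^2\,.
\]
Given the covariates, the summands in \eqref{eq:forms} are independent and have squared Hilbert--Schmidt norm at most $D$. Therefore $\Delta\equiv\|\widehat Q-Q\|+\|\widehat\Sigma-\Sigma\|$ satisfies $\E\Delta\le2\sqrt{D/n}$.

\emph{The first term of $\cE$.} Every unit vector $b\in{\rm range}(P)$ has $\<b,Qb\>\le n^{-1/2}+\Delta$. Hence
\[
\E\|\Pi_v\cT_{h_t,v}a\|^2=\E\,{\rm tr}(PQP)\le Dn^{1/4}\big(n^{-1/2}+\E\Delta\big)\le3D^{3/2}n^{-1/4}\,.
\]

\emph{The second term of $\cE$.} Fix $q$. For a fixed probe, $\cT_{h_t,v}a^q$ is an average of $n$ independent tensors of norm at most $B$. By Lemma~\ref{lem:ideal}, their mean is $c_q(h_t,v)v^{\otimes m}$. Thus
\begin{align}
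\E\big\|\cT_{h_t,v}a^q-c_q(h_t,v)\,v^{\otimes m}\big\|^2\le B^2/n\,.\label{eq:e1}
\end{align}
The same bound holds for each probe in \eqref{eq:forms}. Since $\Pi_vv^{\otimes m}=0$, it gives $\E\<a^q,\widehat Qa^q\>\le B^2/n$. By the definition of $P_1$ we have $\widehat Q\succeq n^{-1/2}(I-P_1)$, and so
\begin{align}
\E\big\|\cT_{h_t,v}(I-P_1)a^q\big\|^2\le\E\big\|(I-P_1)a^q\big\|^2\le B^2n^{-1/2}\,.\label{eq:e2}
\end{align}
The vector $b=(P_1-P)a^q$ lies in ${\rm range}(P_1)$, is orthogonal to ${\rm range}(P)$, and has norm at most $B$. By the definition of $P$, it satisfies $\<b,\widehat\Sigma b\>\le B^2n^{-1/4}$. Therefore
\begin{align}
\E\big\|\cT_{h_t,v}(P_1-P)a^q\big\|^2=\E\<b,\Sigma b\>\le B^2\big(n^{-1/4}+\E\Delta\big)\,.\label{eq:e3}
\end{align}
Write $Pa^q=a^q-(I-P_1)a^q-(P_1-P)a^q$. Then \eqref{eq:e1}--\eqref{eq:e3} give
\[
\E\big\|\cT_{h_t,v}Pa^q-c_q(h_t,v)\,v^{\otimes m}\big\|^2\le15B^2\sqrt D\,n^{-1/4}\,.
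\]
The lemma follows by summing over $q$.\qed

\subsection{Proof of Lemma~\ref{lem:exceptional}}

For a unit vector $w$, let $e(w)=\E\,\cE(h_t,w)$. The expectation is over $t$, the covariates and the randomness of the algorithm. None of these involves the network. Lemma~\ref{lem:calibration} says that $\int e\,\de\pi\le L^{C_1}n^{-1/4}$ for some $C_1$. Define
\[
\cB=\{w:\ e(w)>L^{C_1}n^{-1/8}\}\,.
\]
Markov's inequality gives $\pi(\cB)\le n^{-1/8}$.

Let $f$ be as in \eqref{eq:class}. For $|z|\le L$,
\[
f(z)=j_0h_0(z)+\frac{g(-L)}{L}\int_{-2L}^{-L}h_t(z)\,\de t+\int_{-L}^{L}g'(t)\,h_t(z)\,\de t\,.
\]
The law of $t$ has an atom of mass $1/2$ at zero, and density $1/(8L)$ on $[-2L,2L]$. Since $|g(-L)|\le2L^2$, we can write $f=\E_t\{\omega(t)h_t\}$ on $[-L,L]$ with $|\omega|\le16L^2$. The quantity $\cE(f,w)$ is a sum of squared norms of linear functions of $f$ restricted to $[-L,L]$. By Jensen's inequality, $\E\,\cE(f,w)\le256L^4e(w)$.\qed

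\subsection{Proof of Lemma~\ref{lem:tensor}}

Write $U=W_s$ and $\eta=\|\widehat T-T\|$. Let $\Gamma$ denote a quantity of the form $(A/\delta)^C$, which may grow from line to line. Draw independent standard Gaussian vectors $g_1,g_2\in\R^d$. Contracting the last index of $T$ with $g_j$ gives the $d^s\times d^s$ matrix
\[
N_j=U\,{\rm diag}\big(\lambda_\ell\<w^\ell,g_j\>\big)\,U^{\top}\,.
\]
With $^+$ denoting the pseudoinverse,
\[
N_1N_2^+=U\,{\rm diag}(\rho_\ell)\,U^+,\qquad\rho_\ell=\<w^\ell,g_1\>/\<w^\ell,g_2\>\,.
\]
For $\ell\ne\ell'$ we have $\|(w^\ell)^{\otimes s}\pm(w^{\ell'})^{\otimes s}\|\ge\sqrt2/A$. Hence $\|w^\ell\pm w^{\ell'}\|\ge\sqrt2/(sA)$, and the component of $w^\ell$ orthogonal to $w^{\ell'}$ has norm at least $1/(sA)$. Given $g_2$ and $\<w^{\ell'},g_1\>$, the ratio $\rho_\ell$ is therefore Gaussian with standard deviation at least $1/(sA\|g_2\|)$. It follows that, with probability at least $1-\delta$, all of $\|g_j\|$, $|\<w^\ell,g_j\>|^{-1}$ and $|\rho_\ell-\rho_{\ell'}|^{-1}$ are at most $\Gamma$. On this event $\sigma_k(N_2)\ge1/\Gamma$, and the numbers $0,\rho_1,\dots,\rho_k$ are $1/\Gamma$-separated.

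The algorithm forms the same contractions $\widehat N_1,\widehat N_2$ of $\widehat T$, and replaces $\widehat N_2$ by its best approximation of rank $k$. Both matrices are within $\Gamma\eta$ of $N_1,N_2$. For matrices of equal rank, Wedin's inequality states that $\|X^+-Y^+\|\le2\|X^+\|\,\|Y^+\|\,\|X-Y\|$. So, for $\eta\le1/\Gamma$,
\[
\|\widehat N_1\widehat N_2^+-N_1N_2^+\|\le\Gamma\eta\,.
\]
The resolvent of $N_1N_2^+$ at $z$ has norm at most $\Gamma/{\rm dist}(z,\{0,\rho_1,\dots,\rho_k\})$. Integrate the two resolvents on disjoint circles of radius $1/\Gamma$ around these points. For small enough $\eta\le1/\Gamma$, this shows that $\widehat N_1\widehat N_2^+$ has one simple real eigenvalue near each $\rho_\ell$, that its other eigenvalues are near zero, and that each spectral projector moves by at most $\Gamma\eta$. The unit eigenvectors for its $k$ eigenvalues of largest modulus are thus within $\Gamma\eta$ of the vectors $\pm(w^\ell)^{\otimes s}$. Reshape each of them as a $d\times d^{s-1}$ matrix and return its leading left singular vector. This vector is within $\Gamma\eta\le\delta$ of $\pm w^\ell$.\qed

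\section{Proof of Theorem~\ref{thm:sigmoid} and Corollary~\ref{cor:random}}

In each case we construct a core and show that the units are active. A core for one value of $L$ is a core for every larger value. It is therefore enough to obtain polynomial bounds on each quantity in (A1)--(A3), and then to apply Theorem~\ref{thm:main} with $n^{-1/8}\le\delta/(2k)$.

\subsection{Unsaturated Sigmoids Are Active}

The mean of $f^{(m)}$ can vanish because of cancellation. The polynomial factor in (A2) removes this possibility.

\begin{lemma}\label{lem:active}
Let $f(z)=u\tanh(\beta(z-b))$ with $\beta\ge1$. Suppose that $\nu_w\le H$ with $H\ge1$, and that $\nu\{\beta|\<w,x\>-b|\le T\}\ge\tau$. Then
\[
{\sf act}(f,w)\ge c\,|u|\,e^{-2T}\,\tau^3H^{-2}(1+|b|)^{-m}\,.
\]
\end{lemma}

\begin{proof}
We have $\tanh^{(m)}=(1-\tanh^2)\,G_m(\tanh)$, where $G_1=1$ and $G_{j+1}(t)=((1-t^2)G_j(t))'$. By induction and Rolle's theorem, $G_m$ has degree $m-1$ and has $m-1$ simple roots in $(-1,1)$. So $\tanh^{(m)}$ has exactly $m-1$ real zeros $\zeta_1,\dots,\zeta_{m-1}$, all simple. Let $J(\zeta)=\prod_i(\zeta-\zeta_i)$. The product $J\tanh^{(m)}$ has constant sign and double zeros at the $\zeta_i$. Since $G_m(\pm1)\ne0$,
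\[
\big|J(\zeta)\tanh^{(m)}(\zeta)\big|\ge c\,e^{-2|\zeta|}\min\big(1,\min_i|\zeta-\zeta_i|\big)^2\,.
\]
Let $z=\<w,x\>$ and $\zeta=\beta(z-b)$. Under $\nu$, the variable $\zeta$ has density at most $H$. With probability at least $\tau/2$, it therefore lies in $[-T,T]$ and at distance at least $\tau/(4mH)$ from every $\zeta_i$. Hence
\[
\big|\E_\nu\{J(\beta(z-b))\,f^{(m)}(z)\}\big|\ge c\,|u|\,\beta^me^{-2T}\tau^3H^{-2}\,.
\]
The polynomial $z\mapsto J(\beta(z-b))$ has degree $m-1$, and the absolute values of its coefficients sum to at most $C\beta^m(1+|b|)^m$. Integration by parts completes the proof.
\end{proof}

If $\nu$ is a core with parameter $L_0$, then $\nu_w\le\int|\partial_w\nu|\le\sqrt d\,L_0$. So we can always take $H=\sqrt d\,L_0$.

\subsection{Smoothed Covariates}

Let $\varphi_\sigma$ be the density of $\normal(0,\sigma^2I_d)$. Fix a smooth function $\chi:\R\to[0,1]$ that equals one on $(-\infty,2]$ and zero on $[4,\infty)$. Let $K$ be the probability density proportional to $\varphi_\sigma(x)\,\chi(\|x\|^2/(\sigma^2d))$. By Markov's inequality, the normalizing constant is at least $1/2$. On the support of $K$ we have $\|x\|\le2\sigma\sqrt d$, so $|\partial^\gamma K|\le C(\sqrt d/\sigma)^m\varphi_\sigma$ for $|\gamma|\le m$. Let $\nu$ be the convolution of $K$ with the law of $x_0$. It is supported in $\{\|x\|\le3R\sqrt d\}$, and
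\[
|\partial^\gamma\nu|\,\de x\le C(\sqrt d/\sigma)^m\mu_0\le C\alpha^{-1}(\sqrt d/\sigma)^m\mu\,.
\]
Thus $\nu$ is a core with a polynomial parameter.

Put $t=\sqrt{2\log(8k/\delta)}$. For each $x$ in the support of $\nu$, a uniform direction satisfies $\prob(|\<w,x\>|>3Rt)\le2e^{-t^2/2}=\delta/(4k)$. By Markov's inequality, the directions with $\nu\{|\<w,x\>|>3Rt\}>1/2$ have measure at most $\delta/(2k)$. We add them to the exceptional set. For every other direction, and every $|b|\le R$, Lemma~\ref{lem:active} applies with $\tau=1/2$ and $T=4\beta Rt$. Moreover,
\[
e^{2T}\le e^{32\beta^2R^2+t^2/2}=\frac{8k}{\delta}\,e^{32\beta^2R^2}\,.
\]
So (A1)--(A3) hold with $L=(\Lambda e^{\beta^2R^2}/\sigma)^C$. This proves part (a).

\subsection{Log-Concave Covariates}

Let $\varrho$ be the density of $\mu_0$. We use two facts from \citet[Theorem~5.14]{lv}. For absolute constants $C_1,c_1>0$, every isotropic log-concave density on $\R^d$ satisfies $\varrho(v)\ge2^{-C_1d}\sup\varrho$ for $\|v\|\le1/9$. In dimension one it satisfies $\varrho\ge c_1$ on $[-1/9,1/9]$.

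Let $\epsilon=c_2/d$, where $c_2\le1/10$ is a small absolute constant. For $\|v\|\le1/9$ and every $x$, log-concavity gives
\[
\varrho\big((1-\epsilon)x+\epsilon v\big)\ge\varrho(x)\big(\varrho(v)/\sup\varrho\big)^\epsilon\ge\varrho(x)/2\,.
\]
Let $X$ have the law $\mu_0$ conditioned on $\|x\|\le C_2\sqrt d$. This conditioning removes mass at most $C_2^{-2}$, and we take $C_2$ to be a large absolute constant. For every fixed $\xi$ with $\|\xi\|\le\epsilon/9$, the last display shows that $(1-\epsilon)X+\xi$ has density at most $4(1-\epsilon)^{-d}\varrho\le8\varrho$.

Now let $\xi$ be random and independent of $X$. Its density $K$ is a product of copies of a fixed smooth bump, rescaled to the interval $[-\epsilon/(9\sqrt d),\epsilon/(9\sqrt d)]$. Then $\int|\partial^\gamma K|\le Cd^{3m/2}$ for $|\gamma|\le m$. Let $\nu$ be the density of $(1-\epsilon)X+\xi$. Differentiating the convolution gives
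\[
|\partial^\gamma\nu|\le8\varrho\int|\partial^\gamma K|\le Cd^{3m/2}\varrho\,.
\]
So $\nu$ is a core of $\mu$ with parameter $Cd^{3m/2}/\alpha$.

Fix any unit vector $w$. The marginal of $\mu_0$ along $w$ is isotropic and log-concave. For $C_2$ large, $\<w,X\>$ therefore has mass at least $c_1/36$ in each of the intervals $\pm[1/18,1/9]$. Its density is log-concave, so it is at least $c_1/2$ on $[-1/18,1/18]$. Since $\epsilon\le1/10$, it follows that
\[
\nu_w\ge c_1/2\qquad\text{on }[-1/30,1/30]\,.
\]
For sigmoids, Lemma~\ref{lem:active} now applies with $T=1$ and $\tau=c/\beta$. For the other two activations, integration by parts gives
\begin{align*}
\Big|\int{\rm sign}(z)\,(z^{m-1}\nu_w)^{(m)}\,\de z\Big|&=2\,(m-1)!\,\nu_w(0)\,,\\
\Big|\int\max(z,0)\,(z^{m-2}\nu_w)^{(m)}\,\de z\Big|&=(m-2)!\,\nu_w(0)\,.
\end{align*}
Thus (A1)--(A3) hold with $L=(\Lambda\beta)^C$ for sigmoids, and with $L=\Lambda^C$ in the other two cases. This proves part (b).\qed

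\subsection{Random Networks}

We may assume $d\ge2$. Take $s=\lceil4c_0\rceil+4$. With probability at least $1-k^2e^{-\sqrt d/2}$, all pairs of distinct parameter vectors satisfy $|\<w^\ell,w^{\ell'}\>|\le d^{-1/4}$. On this event $W_s^{\top}W_s$ has unit diagonal, and the absolute values of the other entries in each row sum to at most $kd^{-s/4}\le1/2$. Hence $\sigma_k(W_s)\ge1/2$. All parameter vectors avoid $\cB$ with probability at least $1-\delta$. The corollary follows from Theorem~\ref{thm:sigmoid}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

In this section $\E_0$ denotes expectation under the standard Gaussian law, $f=\tanh$, and $r_*(x)=k^{-1}\sum_\ell f(\<w_*^\ell,x\>)$. In both cases we construct $\mu_*$ with a bounded density relative to the Gaussian, such that
\begin{align}
\E_{\mu_*}G=\E_0G\,,\qquad\E_{\mu_*}\{r_*G\}=0\qquad\text{for all polynomials $G$ of degree at most }p\,.\label{eq:match}
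\end{align}
Since $p\ge2$, the first identity makes $\mu_*$ isotropic. We then deduce the lower bound from \eqref{eq:match}.

\subsection{Orthonormal Parameter Vectors}

Since $f$ is analytic and not rational, the functions $z^j$ and $z^jf(z)$, for $0\le j\le p$, are linearly independent on every interval. Their Gaussian inner products with a smooth compactly supported function can therefore be prescribed freely. After rescaling, we obtain $\lambda>0$ and functions $\chi,\psi:\R\to[-1/4,1/4]$ such that, for all univariate polynomials $G$ of degree at most $p$,
\[
\E_0\{\chi G\}=0,\qquad\E_0\{\chi fG\}=\lambda\,\E_0G,\qquad\E_0\{\psi G\}=\lambda\,\E_0\{fG\},\qquad\E_0\{\psi fG\}=0\,.
\]

For large odd $k$, there is a function $\theta:\{\pm1\}^k\to[-1,1]$ whose Fourier coefficients of degree one all equal $-1/(\lambda^2(k-1))$, and whose other coefficients of degree at most $p$ vanish. To construct it, choose distinct $\rho_0,\dots,\rho_p\in[0,1]$ and solve the Vandermonde system $\sum_ib_i\rho_i^j=\ind\{j=1\}$, for $0\le j\le p$. The noise operator ${\sf T}_\rho$ multiplies the coefficients of degree $j$ by $\rho^j$, and does not increase the supremum norm. So $\sum_ib_i{\sf T}_{\rho_i}{\rm Maj}_k$ has the required vanishing coefficients and is bounded independently of $k$. Its coefficients of degree one are those of the majority function, which are of order $k^{-1/2}$. A multiple of order $k^{-1/2}$ of this function gives $\theta$.

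Let $d_*=k$, and let the $w_*^\ell$ be the coordinate vectors. To sample from $\mu_*$, draw $e\in\{\pm1\}^k$ uniformly. Then draw the coordinates $x_i$ independently, with densities
\[
1+\theta(e)\,\chi(x_i)+e_i\,\psi(x_i)
\]
relative to the standard Gaussian. These densities have integral one because $\E_0f=0$. They take values in $[1/2,3/2]$, so $\mu_*\ge2^{-k}\normal(0,I)$. The conditional mean of $x$ is a fixed multiple of $e$, with a factor at most one in absolute value. Given $e$, the centered coordinates are independent and uniformly sub-Gaussian. Hence $\mu_*$ is sub-Gaussian with an absolute constant.

Let $G=\prod_iG_i(x_i)$ be a monomial of degree at most $p$. Put $I_i=\E_0G_i$ and $J_i=\E_0\{fG_i\}$. At most $p$ of the $J_i$ are nonzero. First,
\[
\E_{\mu_*}G=\E_e\prod_i(I_i+\lambda e_iJ_i)=\prod_iI_i=\E_0G\,.
\]
Second, with $H_j=J_j\prod_{i\ne j}I_i$, the Fourier coefficients of $\theta$ give
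\[
\E_{\mu_*}\{f(x_\ell)G\}=\E_e\Big\{\big(J_\ell+\lambda\theta(e)I_\ell\big)\prod_{i\ne\ell}(I_i+\lambda e_iJ_i)\Big\}=H_\ell-\frac1{k-1}\sum_{j\ne\ell}H_j\,.
\]
The sum of this expression over $\ell$ is zero, which proves \eqref{eq:match}.

\subsection{Strongly Log-Concave Covariates}

Take an odd $k>p$ and $d_*=k+2$. Let $v^1,\dots,v^k$ be the $k$-th roots of unity in a coordinate plane, and let $e^1,\dots,e^k$ be the remaining coordinate vectors. Put $w_*^\ell=\sqrt{1-\kappa^2}\,v^\ell+\kappa e^\ell$, and denote the corresponding regression function by $r_\kappa$. For $\kappa>0$ these vectors are linearly independent.

The function $r_0$ is odd and is invariant under rotation of the plane by $2\pi/k$. Since $k$ is odd, it changes sign under rotation by $\pi/k$. Write the plane coordinate as a complex number $\zeta$. The latter rotation multiplies $\zeta^i\bar\zeta^j$ by a factor different from $-1$ whenever $|i-j|<k$. Hence $\E_0\{r_0G\}=0$ for every $G$ of degree at most $p$.

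Next, $r_0$ is not rational. Indeed, no two $v^\ell$ are parallel. On a generic affine line, the complex poles of different units therefore have different real parts, and $r_0$ has infinitely many poles. It follows that the functions $G$ and $r_0G$ are linearly independent, as $G$ ranges over the monomials of degree at most $p$. So there is a finite-dimensional space of smooth compactly supported functions on which the linear map
\[
h\mapsto\big(\E_0\{hG\},\ \E_0\{h\,r_\kappa G\}\big)_G
\]
is bijective for $\kappa=0$. By continuity, it has a uniformly bounded inverse for small $\kappa$. Let $h_\kappa$ solve
\[
\E_0\{h_\kappa G\}=0\,,\qquad\E_0\{h_\kappa r_\kappa G\}=-\E_0\{r_\kappa G\}\,.
\]
The right-hand sides tend to zero with $\kappa$, so $h_\kappa\to0$ in $C^2$. Fix a small $\kappa>0$, and let $\mu_*$ have density $1+h_\kappa$ relative to the Gaussian. Then \eqref{eq:match} holds, and $I/2\preceq\nabla^2V\preceq2I$.

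\subsection{From Matching Moments to the Lower Bound}

Let $\varrho$ be the density of $\mu_*$ relative to the Gaussian, and put $\Phi_y=\varrho\,(1+y\,r_*)-1$ for $y=\pm1$. These functions are bounded by a constant $A=A(p)$. By \eqref{eq:match}, their Hermite expansions begin at degree $p+1$.

An instance is described by a $d\times d_*$ matrix $U$ with orthonormal columns. Let $\prob_0$ be the law under which $x$ is standard Gaussian and $y$ is an independent uniform sign. The instance has density $1+\Phi_y(U^{\top}x)$ relative to $\prob_0$. Expanding in Hermite polynomials gives
\[
\big|\E_{\prob_0}\{\Phi_y(U^{\top}x)\,\Phi_y(U'^{\top}x)\}\big|\le A^2\,\|U^{\top}U'\|^{p+1}\,.
\]
For independent uniform $U$ and $U'$, we have $\prob(\|U^{\top}U'\|>d^{-1/4})\le2d_*^2\,e^{-\sqrt d/(2d_*^2)}$. By a union bound, for large $d$ there are $N\ge e^{2c_p\sqrt d}$ such matrices with $\|U^{\top}U'\|\le d^{-1/4}$ for every distinct pair.

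Let $\tau=d^{-p/8}$. Suppose that the mean of a query differs by more than $\tau$ from its mean under $\prob_0$ in $J$ of these instances. Sum the differences with their signs and apply the Cauchy--Schwarz inequality. This gives
\[
J^2\tau^2\le A^2\big(J+J^2d^{-(p+1)/4}\big)\,,
\]
and hence $J\le2A^2/\tau^2$ for large $d$.

Fix the random bits of the algorithm, and answer each of its $Q$ queries with the mean under $\prob_0$. These answers are valid for all but $2A^2Q/\tau^2$ instances, and they determine a single output $\hat w$. This output can be correct for $U$ only if $\|U^{\top}\hat w\|\ge1/2$. That happens for at most four instances, since any five of them satisfy $\sum\|U^{\top}\hat w\|^2\le1+4d^{-1/4}<5/4$. The success probability on a uniformly chosen instance is therefore at most $(2A^2Q/\tau^2+4)/N$. For large $d$, this is at least $1/2$ only if $Q\ge e^{c_p\sqrt d}$.\qed

\end{document}
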